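\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{thm}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[]{The Singular Values determine the Regularization Effect of Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{65F10, 65K10, 15A42}
\keywords{Stochastic Gradient Descent, Kaczmarz method, energy cascade, majorization}

\begin{abstract}
We consider stochastic gradient descent (the randomized Kaczmarz method) for a consistent system $Ax=b$, where $A$ has singular values $\sigma_1,\dots,\sigma_n$. We prove
$$\E\|Ax_k-b\|^2\le 87\max_{j}\ \sigma_j^2\left(1-\frac{\sigma_j^2}{\|A\|_F^2}\right)^{k}\|x_0-x\|^2$$
and a version for random initial errors with arbitrary covariance. Up to a universal constant, these bounds are optimal for every spectrum and every $k$. With $2k$ in place of $k$, they are matched from below for every individual matrix. We also determine how much residual a large singular value can pass on to smaller ones. This extends a one-step inequality of Steinerberger to any number of steps and refines the worst-case rate $1/k$ of Derezi\'nski \& Dong. A further estimate covers higher-order Sobolev norms without assuming symmetry.
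\end{abstract}

\maketitle

\section{Introduction}

\subsection{Stochastic Gradient Descent.}
Let $A\in\mathbb{R}^{m\times n}$ have rank $n$, nonzero rows $a_1,\dots,a_m$, singular values $\sigma_1\ge\dots\ge\sigma_n>0$ and right singular vectors $v_1,\dots,v_n$. Given $b=Ax$, we approximate $x$ by
$$x_{k+1}=x_k+\frac{b_i-\ip{a_i}{x_k}}{\|a_i\|^2}a_i,$$
where the index $i$ is drawn independently at each step with probability $\|a_i\|^2/\|A\|_F^2$. This is the randomized Kaczmarz method, a form of stochastic gradient descent for least squares \cite{nsw}. Its classical analysis, due to Strohmer \& Vershynin \cite{sv}, gives
\begin{equation}\label{sv}
\E\|x_k-x\|^2\le\left(1-\frac{\sigma_n^2}{\|A\|_F^2}\right)^k\|x_0-x\|^2.
\end{equation}
The residual $Ax_k-b$ is often small long before the error is. Steinerberger explained this regularization effect with the following inequality.

\begin{thm}[Steinerberger \cite{st}]
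With $\alpha=\max_i\|Aa_i\|^2/\|a_i\|^2$ and conditionally on $x_k$,
\begin{equation}\label{st}
\E\|Ax_{k+1}-b\|^2\le\left(1+\frac{\alpha}{\|A\|_F^2}\right)\|Ax_k-b\|^2-\frac{2}{\|A\|_F^2}\|A^T(Ax_k-b)\|^2.
\end{equation}
\end{thm}

The residual is therefore expected to drop while it is carried by large singular values. The inequality does not say for how long this remains the case. Iterating it directly produces the factor $(1+(\alpha-2\sigma_n^2)/\|A\|_F^2)^k$, which grows exponentially once $\alpha>2\sigma_n^2$. Our aim is to find the actual size of the residual after $k$ steps.

\subsection{A Motivating Example.}\label{motiv}
All our results are phrased in terms of
$$\varphi_j(k)=\sigma_j^2\left(1-\frac{\sigma_j^2}{\|A\|_F^2}\right)^k.$$
The mean $\E x_k$ performs ordinary gradient descent with step size $\|A\|_F^{-2}$ (see \cite{st2}), so that
\begin{equation}\label{gd}
\|A\,\E x_k-b\|^2=\sum_{j=1}^n\varphi_j(2k)\ip{x_0-x}{v_j}^2.
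\end{equation}
Suppose that half of the singular values equal $1$, the other half equal $\varepsilon\ll1$, and $\|x_0-x\|=1$. Then \eqref{gd} falls to a plateau of height at most $\varepsilon^2$ within about $n\log(1/\varepsilon)$ steps. For the random iterates, the optimal worst-case rate was found recently.

\begin{thm}[Derezi\'nski \& Dong \cite{dd}]
For all $k\ge0$,
\begin{equation}\label{dd}
\E\|Ax_k-b\|^2\le\frac{3\|A\|_F^2}{k+1}\|x_0-x\|^2.
\end{equation}
\end{thm}

In the example, neither \eqref{sv} nor \eqref{dd} certifies the level $\varepsilon^2$ in fewer than about $n/\varepsilon^2$ steps. The difficulty is that a random step mixes the singular vectors, in a way that depends on the individual rows. We will show that this mixing costs only a constant factor, for every spectrum and however the rows are arranged.

\subsection{Related results.}
Rates that do not involve the condition number were studied by Steinerberger \cite{st3}. For the last iterate, \eqref{dd} was preceded by the rates $k^{-1/4}$ of Evron et al.\ \cite{evron}, $k^{-1/2}$ of Attia, Schliserman, Sherman \& Koren \cite{attia} and $k^{-3/4}$ of Derezi\'nski \& Dong \cite{dd0}. Schliserman \& Koren \cite{sk} gave another proof of the rate $1/k$ that allows larger steps. These rates see the spectrum only through a norm of $A$.

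Jiao, Jin \& Lu \cite{jiao} split the error into two groups of singular vectors and bounded the exchange between them in one step by the sum of the squares of all small singular values. Convergence along individual singular vectors is also discussed by Chen \& Nakatsukasa \cite{chen}. Finer spectral bounds are known under regularity, fourth-moment or incoherence conditions on the rows: we refer to Berthier, Bach \& Gaillard \cite{bbg}, Varre, Pillaud-Vivien \& Flammarion \cite{varre}, Wu et al.\ \cite{wu} and Jahn, Pillaud-Vivien \& Schertzer \cite{jahn}. We impose no condition of this kind.

\section{Results}

\subsection{Main Result.}
We allow $x_0$ to be random, independent of the choice of rows and with finite second moments. Let $\gamma_1\ge\dots\ge\gamma_n$ be the eigenvalues of
$$\Gamma=\E\,(x_0-x)(x_0-x)^T.$$

\begin{theorem}\label{main}
For every $A$ and every $k\ge0$,
$$\sum_{j=1}^n\varphi_j(2k)\ip{\Gamma v_j}{v_j}\le\E\|Ax_k-b\|^2\le1700\max_{\pi}\sum_{j=1}^n\varphi_j(k)\,\gamma_{\pi(j)},$$
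where $\pi$ runs over the permutations of $\{1,\dots,n\}$. If $x_0$ is deterministic, then
$$\E\|Ax_k-b\|^2\le87\max_j\varphi_j(k)\,\|x_0-x\|^2.$$
\end{theorem}

The lower bound is just \eqref{gd} and Jensen's inequality. The content lies in the upper bounds, which do not involve $\alpha$ and are sharp in two senses.

First, they are sharp \emph{for every spectrum}. If $A=\diag(\sigma_1,\dots,\sigma_n)$, the $j$-th coordinate of the error survives until row $j$ is drawn, and so $\E\|Ax_k-b\|^2=\sum_j\varphi_j(k)\Gamma_{jj}$. A suitably ordered diagonal $\Gamma$ makes this equal to the maximum over $\pi$. Only the numerical constants can thus be improved.

Second, they are sharp \emph{for every matrix} up to a factor $2$ in time. For the worst initial error,
$$\max_j\varphi_j(2k)\le\sup_{\|x_0-x\|=1}\E\|Ax_k-b\|^2\le87\max_j\varphi_j(k),$$
and for an isotropic initial error, $\Gamma=I$,
\begin{equation}\label{iso}
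\sum_j\varphi_j(2k)\le\E\|Ax_k-b\|^2\le1700\sum_j\varphi_j(k).
\end{equation}
In both cases the method behaves like gradient descent at all times. In \S\ref{motiv}, the level $87\varepsilon^2$ is reached after $2n\log(1/\varepsilon)$ steps.

Since $\varphi_j(k)\le\|A\|_F^2/(ek)$, Theorem \ref{main} contains \eqref{dd}, though with a larger constant. For $k\ge\|A\|_F^2/\sigma_n^2$ it gives the exact rate of \eqref{sv} with the prefactor $87\sigma_n^2$, where \eqref{sv} itself gives $\sigma_1^2$. We have not optimized the constants. They cannot be smaller than $2$: for two unit rows in $\mathbb{R}^2$ with inner product $c\in(0,1)$ and $x_0-x=v_2$, one has $\varphi_1(1)=\varphi_2(1)=(1-c^2)/2$ and $\E\|Ax_1-b\|^2=(1+c)(1-c^2)/2$.

\subsection{The Energy Cascade.}
Inequality \eqref{st} takes into account how the error is distributed over the singular vectors. To do the same over $k$ steps, let
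$$\psi_i(k)=\max\Big\{\sum_{j\ge i}w_j\varphi_j(k):\ 0\le w_j\le\frac{\sigma_j^2}{\sigma_i^2},\ \sum_{j\ge i}w_j\le1\Big\}.$$
This describes a simple cascade. One unit of energy starts at $\sigma_i$ and can move only to smaller singular values. At most $\sigma_j^2/\sigma_i^2$ of it reaches $\sigma_j$, where it decays at the rate belonging to $\sigma_j$. Note that $\varphi_i(k)\le\psi_i(k)\le\max_{j\ge i}\varphi_j(k)\le\sigma_i^2$.

\begin{theorem}\label{cascade}
There is a universal constant $C$ such that, for every $A$, every deterministic $x_0$ and every $k\ge0$,
$$\E\|Ax_k-b\|^2\le\sum_{i=1}^n\left(\varphi_i(2k)+C\min\left\{\frac{k\alpha\,\sigma_i^2}{\|A\|_F^2},\ \psi_i(\lfloor k/2\rfloor)\right\}\right)\ip{x_0-x}{v_i}^2.$$
Conversely, given $\sigma_1\ge\dots\ge\sigma_n>0$, $i$ and $k$, there is a matrix with these singular values and at most $3n$ rows for which $x_0-x=v_i$ leads to
$$\E\|Ax_k-b\|^2\ge\tfrac14\psi_i(2k).$$
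\end{theorem}

The case $k=1$ implies \eqref{st} with $(C+1)\alpha$ in place of $\alpha$: expand $\varphi_i(2)$ and use $\sigma_i^4\le\sum_j\|Aa_j\|^2\le\alpha\|A\|_F^2$. For larger $k$, the contribution of $\alpha$ grows at most linearly and is then capped by $\psi_i$, which decays. The converse shows that the $\psi_i$ are the best weights depending only on the singular values, up to constant factors in size and in time.

\subsection{An Example.}
Let $A$ be any matrix whose $j$-th smallest singular value is comparable to $(j/n)^{2/d}$, as for a rescaled discrete Laplacian in $d$ dimensions. Let $\Gamma=I$ and $k=tn$ with $1\le t\le n^{4/d}$. Comparing the sums in \eqref{iso} with integrals gives, for $n$ large,
$$\E\|Ax_k-b\|^2\asymp n\,t^{-1-d/4},$$
while \eqref{dd} gives $O(n/t)$. If instead $\sigma_j\asymp j^{-\kappa}$ with $\kappa>1/2$, as for a discretized integral operator, we find $\E\|Ax_k-b\|^2\asymp k^{-1+1/(2\kappa)}$ for $1\le k\le n^{2\kappa}$. This does not depend on the dimension, while \eqref{dd} gives $O(n/k)$.

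\subsection{Higher Powers.}
For symmetric $A$, one-step estimates in higher Sobolev norms are also considered in \cite{st}. We treat any number of steps and any matrix. For real $\ell\ge0$, put $|A|=(A^TA)^{1/2}$ and $\alpha_\ell=\max_i\||A|^\ell a_i\|^2/\|a_i\|^2$, so that $\alpha_1=\alpha$.

\begin{theorem}\label{higher}
There is a universal constant $C$ such that, for every $A$, every deterministic $x_0$ and all $k,\ell\ge0$,
$$0\le\E\big\||A|^{\ell+1}(x_k-x)\big\|^2-\big\||A|^{\ell+1}(\E x_k-x)\big\|^2\le C\alpha_\ell\max_j\varphi_j(k)\,\|x_0-x\|^2.$$
\end{theorem}

For $\ell=1$ this controls the last term of \eqref{st}. The quantity $\alpha$, which is absent from Theorem \ref{main}, thus reappears one derivative higher.

\section{Proofs}

\subsection{Preliminaries}
All statements are homogeneous in $A$, so we assume $\|A\|_F=1$ and write $\lambda_j=\sigma_j^2$. Let $P$ be the orthogonal projection onto a random row, and $M=\E P=A^TA$. For independent copies $P_1,P_2,\dots$ of $P$, a fixed vector $r_0$ and a \emph{complex} step size $\theta$, define
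$$r_j(\theta)=(I-\theta P_j)\cdots(I-\theta P_1)r_0.$$
If $r_0=x_0-x$, then $r_j(1)=x_j-x$. For real symmetric $X$ let
$$T(X)=\E\,(I-P)X(I-P),\qquad\text{so that}\qquad\E\ip{Xr_k(1)}{r_k(1)}=\ip{T^k(X)r_0}{r_0}.$$
Here and in \S\ref{pf1}, we allow $P$ to be \emph{any} random real symmetric matrix with $0\preceq P\preceq I$ in the semidefinite order, and $M=\E P$. The map $T$ preserves this order, is self-adjoint for the trace inner product, and satisfies $I-2M\preceq T(I)\preceq I-M$. Functions of $M$, such as $\min(M,y)$, are defined spectrally.

We write $\|X\|$ for the operator norm and $\|X\|_{(p)}$ for the Ky Fan norm, the sum of the $p$ largest singular values (of all of them, if there are fewer than $p$). If $X\succeq0$, this is the maximum of $\sum_{l\le p}\ip{Xu_l}{u_l}$ over orthonormal systems \cite{bhatia}. For symmetric $X$,
\begin{equation}\label{contr}
M\succeq yI\quad\Longrightarrow\quad\|T(X)\|_{(p)}\le(1-y)\|X\|_{(p)}.
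\end{equation}
Indeed, for the operator norm this follows from $T(I)\preceq(1-y)I$, and for the trace norm by duality. In general, truncating the eigenvalues of $X$ at its $p$-th singular value gives symmetric $X',X''$ with $X=X'+X''$ and $\|X\|_{(p)}=\|X'\|_{\tr}+p\|X''\|$, and we apply the two cases to $X'$ and $X''$.

The first lemma trades the last iterate for a time average with complex step size. Complex analysis was brought to this problem in \cite{dd}, and deleting updates to produce earlier iterates is an idea used in \cite{dd,sk}.

\begin{lemma}\label{avg}
There is a probability measure $\nu$ on the circle $|\zeta-1|=1/2$ such that, for all $P$, $r_0$, $k$ and $X\succeq0$, the functions $h_j(\theta)=\E\ip{Xr_j(\theta)}{r_j(\theta)}$ satisfy
$$h_k(1)\le\frac{3}{k+1}\sum_{j=0}^k\int h_j(\zeta)\,d\nu(\zeta).$$
\end{lemma}

\begin{proof}
For $|\phi|\le\pi/6$, let $\zeta_\phi$ be the point where the ray of argument $\phi$ leaves the disc $|\theta-1|\le1/2$, and let $\nu$ be its distribution for uniform $\phi$. The disc is covered by the points $t\zeta_\phi$ with $0\le t\le1$, and the area element is $t|\zeta_\phi|^2dt\,d\phi\le\frac94dt\,d\phi$. Since $X^{1/2}r_k(\theta)$ is a polynomial in $\theta$, the function $h_k\ge0$ is subharmonic. Hence
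$$h_k(1)\le\frac4\pi\int_{|\theta-1|\le1/2}h_k\le3\int\!\!\int_0^1h_k(t\zeta)\,dt\,d\nu(\zeta).$$
If $\epsilon_1,\dots,\epsilon_k\in\{0,1\}$ are independent with mean $t$, then $r_k(t\zeta)$ is the average over $\epsilon$ of $(I-\epsilon_k\zeta P_k)\cdots(I-\epsilon_1\zeta P_1)r_0$. For fixed $\epsilon$ with $j$ ones, this vector is distributed like $r_j(\zeta)$. By Jensen's inequality,
$$h_k(t\zeta)\le\sum_{j=0}^k\binom kjt^j(1-t)^{k-j}h_j(\zeta),$$
and each weight has integral $1/(k+1)$ over $[0,1]$.
\end{proof}

From now on, $\zeta$ denotes a point of this circle. Thus
$$2\re\zeta-|\zeta|^2=\tfrac34,\qquad|\zeta|\le\tfrac32,\qquad1-3\lambda\le|1-\zeta\lambda|^2\le1-\tfrac34\lambda\quad(0\le\lambda\le1).$$
In particular, $I-\zeta P$ is a contraction, and $r_j=r_j(\zeta)$ satisfies $\E\|r_{j+1}\|^2\le\E\|r_j\|^2-\frac34\E\ip{Mr_j}{r_j}$. We sum over $j\le k$ and use $\E\|r_{k+1}\|^2\ge\|(I-\zeta M)^{k+1}r_0\|^2$ together with $1-|1-\zeta\lambda|^{2(k+1)}\le\min(1,3(k+1)\lambda)$. This gives
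\begin{equation}\label{energy}
\frac3{k+1}\sum_{j=0}^k\E\ip{Mr_j(\zeta)}{r_j(\zeta)}\le\Big\langle\min\Big(\frac4{k+1},12M\Big)r_0,r_0\Big\rangle.
\end{equation}
Lemma \ref{avg} now yields a variant of \eqref{dd}:
\begin{equation}\label{basic}
T^k(M)\preceq\min\Big(\frac4{k+1},12M\Big).
\end{equation}
Finally, suppose that $M\succeq yI$ with $y>0$, and let $N=\lfloor1/y\rfloor$. The function $Ny(1-y)^{N-1}$ increases on $[1/(N+1),1/N]$, so it is at least $(N/(N+1))^N\ge1/e$ there. By \eqref{contr} and \eqref{basic},
\begin{equation}\label{late}
\|T^s(M)\|\le\frac4N(1-y)^{s-N+1}\le4ey(1-y)^s\qquad\text{for }s\ge N.
\end{equation}

\subsection{Proof of Theorem \ref{main}}\label{pf1}
Fix $k$ and let $f(\lambda)=\lambda(1-\lambda)^k$. We will show that
\begin{equation}\label{major}
\|T^k(M)\|\le87\|f(M)\|,\qquad\|T^k(M)\|_{(p)}\le1700\|f(M)\|_{(p)}\quad\text{for all }p.
\end{equation}
The main step is the case without small eigenvalues. There we deform $P$ so that the eigenvalues of $M$ below a moving level $y$ are raised to $y$. The derivative of the deformation has low rank, and at each stage we need only the decay rate of the smallest eigenvalue. Integration in $y$ then gives each eigenvalue its own rate.

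\begin{lemma}\label{large}
If all eigenvalues of $M$ exceed $1/(k+1)$, then
$$\|T^k(M)\|\le4e\|f(M)\|,\qquad\|T^k(M)\|_{(p)}\le800\|f(M)\|_{(p)}\quad\text{for all }p.$$
\end{lemma}

\begin{proof}
The hypothesis forces $k\ge1$. The first claim is \eqref{late} with $y$ the smallest eigenvalue of $M$. For the second, let $0\le y\le1$ and $D_y=\delta_y(M)$, where $\delta_y(\lambda)=\sqrt{(1-y)/(1-\lambda)}$ for $\lambda<y$ and $\delta_y(\lambda)=1$ otherwise. The random matrix
$$P^{(y)}=I-D_y(I-P)D_y$$
lies between $0$ and $I$ and has mean $M_y=\max(M,y)$. Its associated map is $T_y(X)=D_yT(D_yXD_y)D_y$. Put
$$G_s=G_s(y)=T_y^s(I-T_y(I)),\qquad\text{so that}\qquad T_y^s(M_y)\preceq G_s\preceq2T_y^s(M_y).$$
Then $T^k(M)\preceq G_k(0)$. Also $M_1=I$ forces $P^{(1)}=I$ almost surely, and so $G_k(1)=0$. The function $G_k$ is continuous on $[0,1]$ and smooth on $(0,1)$ away from the eigenvalues of $M$. It remains to bound its derivative.

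Let $L_y$ be the spectral projection of $M$ onto the eigenvalues below $y$, let $n_y$ be its rank, and let $J(X)=(L_yX+XL_y)/2$. For symmetric $X$,
\begin{equation}\label{rank}
\|J(X)\|_{(p)}\le\min(p,n_y)\|L_yX\|.
\end{equation}
From $\partial_yD_y=-L_yD_y/(2(1-y))$ we get $-(1-y)\partial_yT_y=JT_y+T_yJ$. By the product rule,
$$-(1-y)\partial_yG_k=\sum_{j=0}^{k-1}\Big(T_y^jJ(G_{k-j})+T_y^{j+1}J(G_{k-1-j})\Big)-T_y^kJT_y(I)-T_y^{k+1}J(I).$$
As $M_y\succeq yI$, we may apply \eqref{contr} to $T_y$. Together with \eqref{rank}, this gives
\begin{equation}\label{der}
\|\partial_yG_k\|_{(p)}\le2\min(p,n_y)(1-y)^{k-1}\Big(1+\sum_{s=0}^k\frac{\|L_yG_s\|}{(1-y)^s}\Big).
\end{equation}
The right side vanishes unless $y>1/(k+1)$, which we now assume.

Let $N=\lfloor1/y\rfloor$. By \eqref{late}, each term of the sum with $s\ge N$ is at most $8ey$. For $s<N$ we have $(1-y)^s\ge1/e$. Moreover $G_s\succeq0$ and $L_yM_yL_y=yL_y$, so the two bounds contained in \eqref{basic} give
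$$\|L_yG_s\|^2\le\|L_yG_sL_y\|\,\|G_s\|\le24y\cdot\frac8{s+1}\le\frac{14^2y}{s+1}.$$
The terms with $s<N$ therefore add up to at most $28e\sqrt{yN}\le28e$. Since $(k+1)y>1$ and $2(1+36e)<200$, inequality \eqref{der} becomes
$$\|\partial_yG_k\|_{(p)}\le200(k+1)\min(p,n_y)\,y(1-y)^{k-1}.$$
Now $\min(p,n_y)$ counts how many of the $p$ smallest eigenvalues of $M$ lie below $y$. For each such eigenvalue $\lambda$, the hypothesis $\lambda>1/(k+1)$ gives
$$\int_\lambda^1y(1-y)^{k-1}dy=\frac{\lambda(1-\lambda)^k}{k}+\frac{(1-\lambda)^{k+1}}{k(k+1)}\le\frac{2f(\lambda)}k.$$
Integrating over $y$ and using $k+1\le2k$, we obtain $\|G_k(0)\|_{(p)}\le800\|f(M)\|_{(p)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $H$ be the spectral projection of $M$ onto the eigenvalues exceeding $1/(k+1)$, and let $L=I-H$. (Splitting the spectrum in two goes back to \cite{jiao}.) We compare $r_j$ with the iteration compressed to the range of $H$,
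$$\rho_j(\theta)=(I-\theta HP_jH)\cdots(I-\theta HP_1H)Hr_0,\qquad d_j(\theta)=r_j(\theta)-\rho_j(\theta).$$
For $\theta=\zeta$ we have $Hd_0=0$, $Hd_{j+1}=Hd_j-\zeta HP_{j+1}d_j$ and $Ld_j=Lr_j$. Since $\E\, PHP\preceq M$,
\begin{align*}
\E\|Hd_{j+1}\|^2-\E\|Hd_j\|^2&\le-2\re\zeta\ \E\ip{HMd_j}{d_j}+|\zeta|^2\E\ip{Md_j}{d_j}\\
&\le-\tfrac34\E\ip{Md_j}{d_j}+3\E\ip{LMr_j}{r_j}.
\end{align*}
Summing gives $\sum_{j\le k}\E\ip{Md_j}{d_j}\le4\sum_{j\le k}\E\ip{LMr_j}{r_j}$. The pair $(r_j,\rho_j)$ is the iteration generated by $P\oplus HPH$, and $\ip{Md_j}{d_j}$ is a positive semidefinite form in this pair. By Lemma \ref{avg},
\begin{equation}\label{low}
\E\ip{Md_k(1)}{d_k(1)}\le\frac{12}{k+1}\sum_{j=0}^k\int\E\ip{LMr_j(\zeta)}{r_j(\zeta)}\,d\nu(\zeta).
\end{equation}
Let $r_0$ run through $p$ orthonormal vectors and add. Since $r_j(\zeta)=Wr_0$ for a random contraction $W$, and $\|W^*LMW\|_{(p)}\le\|LM\|_{(p)}$, the right sides of \eqref{low} add up to at most $12\|LM\|_{(p)}$. This is at most $12e\|f(M)\|_{(p)}$, because $\lambda\le ef(\lambda)$ for $\lambda\le1/(k+1)$.

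By Lemma \ref{large}, applied to $HPH$ on the range of $H$, the quantities $\E\ip{M\rho_k(1)}{\rho_k(1)}$ add up to at most $800\|f(M)\|_{(p)}$, and to at most $4e\|f(M)\|$ if $p=1$. Now \eqref{major} follows from
$$\ip{Mr_k}{r_k}\le2\ip{M\rho_k}{\rho_k}+2\ip{Md_k}{d_k},$$
since $1600+24e<1700$ and $32e<87$.

Finally, $\E\|Ax_k-b\|^2=\tr(\Gamma\,T^k(M))$. Put $\gamma_{n+1}=0$. Then $\Gamma=\sum_p(\gamma_p-\gamma_{p+1})\Pi_p$, where $\Pi_p$ is an orthogonal projection of rank $p$. Hence
$$\tr(\Gamma\,T^k(M))\le1700\sum_{p=1}^n(\gamma_p-\gamma_{p+1})\|f(M)\|_{(p)}=1700\max_\pi\sum_j\varphi_j(k)\gamma_{\pi(j)}.$$
The deterministic case is the first inequality in \eqref{major}.
\end{proof}

\subsection{Proof of Theorem \ref{cascade}}
From here on $P$ is again the projection onto a random row, and `diagonal' refers to the basis $v_1,\dots,v_n$. We have
$$T(X)=(I-M)X(I-M)+V(X),\qquad V(X)=\E\,(P-M)X(P-M).$$
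For $X\succeq0$ put $\beta(X)=\max_i\ip{Xa_i}{a_i}/\|a_i\|^2$. The estimate behind \eqref{st} is
\begin{equation}\label{var}
0\preceq V(X)\preceq\E\,PXP\preceq\beta(X)M.
\end{equation}
For diagonal $Y\succeq0$, telescoping gives
\begin{equation}\label{duh}
\Delta_k(Y):=T^k(YM)-YM(I-M)^{2k}=\sum_{s=0}^{k-1}T^{k-1-s}V\big(YM(I-M)^{2s}\big)\succeq0.
\end{equation}
We also use that, for diagonal $\Lambda,\Lambda'$ and any $Z\succeq0$,
\begin{equation}\label{min}
Z\preceq\Lambda\ \text{ and }\ Z\preceq\Lambda'\quad\Longrightarrow\quad Z\preceq2\min(\Lambda,\Lambda').
\end{equation}
To see this, split a vector into two parts according to which diagonal entry is smaller, and use $\ip{Z(u+u')}{u+u'}\le2\ip{Zu}{u}+2\ip{Zu'}{u'}$.

\begin{proof}[Proof of the upper bound]
Let $h=\lfloor k/2\rfloor$ and $R=T^h(M)$. Write $R=\int_0^\infty B_t\,dt$, where $B_t$ is the spectral projection of $R$ onto $(t,\infty)$. By self-adjointness of $T$,
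$$\tr(M\,T^h(B_t))=\tr(RB_t)=:\tau(t).$$
The norm of $M^{1/2}T^h(B_t)M^{1/2}$ is at most its trace, so $T^h(B_t)\preceq\tau(t)M^{-1}$. Also $T^h(B_t)\preceq I$. Applying \eqref{min} and integrating, we obtain
$$T^{2h}(M)\preceq2\diag(\omega_i),\qquad\omega_i=\int_0^\infty\min\big(1,\tau(t)/\lambda_i\big)\,dt.$$
Let $K=1700$. By \eqref{major}, the eigenvalues of $R$ are weakly majorized by the numbers $K\varphi_j(h)$. This implies $\tr g(R)\le\sum_jg(K\varphi_j(h))$ for every convex nondecreasing $g$ on $[0,\infty)$ \cite[Chapter II]{bhatia}. Take $g(u)=u(u-K\mu)_+$ with $\mu\ge0$, and note that $\int_{K\mu}^\infty\tau=\tr g(R)$ and $\varphi_j(h)\le\lambda_j$. Thus
$$\omega_i\le K\mu+\frac{\tr g(R)}{\lambda_i}\le K^2\Big(\mu+\sum_{j=1}^n\frac{\lambda_j}{\lambda_i}\big(\varphi_j(h)-\mu\big)_+\Big).$$
By linear programming duality, the minimum of the bracket over $\mu\ge0$ is the maximum of $\sum_{j=1}^nw_j\varphi_j(h)$ subject to $0\le w_j\le\lambda_j/\lambda_i$ and $\sum_jw_j\le1$.

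If $\lambda_i\ge1/(h+1)$, then $\varphi_j(h)\le\varphi_i(h)$ for $j<i$. Any weight on such $j$ can be moved to $i$, and so $\omega_i\le K^2\psi_i(h)$. If $\lambda_i<1/(h+1)$, then $\lambda_i\le e\varphi_i(h)\le e\psi_i(h)$. Since $T^{2h}(M)\preceq12M$ by \eqref{basic}, the two cases combine through \eqref{min} to
$$T^{2h}(M)\preceq4K^2\diag(\psi_i(h)).$$
By \eqref{basic} again, $\Delta_k(I)\preceq T^k(M)\preceq12T^{2h}(M)$. On the other hand, $\beta(M)=\alpha$, so \eqref{var}, \eqref{duh} and \eqref{basic} give $\Delta_k(I)\preceq\alpha\sum_{s<k}T^s(M)\preceq12k\alpha M$. A last application of \eqref{min}, to $\Delta_k(I)$, proves the claim.
\end{proof}

\begin{proof}[Proof of the lower bound]
Fix an orthonormal basis $v_1,\dots,v_n$, let $w$ attain $\psi_i(2k)$, and put $q_j=w_j\lambda_i$ for $j>i$. Then $q_j\le\lambda_j$ and $\sum_{j>i}q_j\le\lambda_i$. For each $j>i$ with $q_j>0$, take the two rows $\sqrt{q_j/2}\,(v_i\pm v_j)$. They contribute $q_j(v_iv_i^T+v_jv_j^T)$ to $A^TA$. By adding at most $n$ multiples of basis vectors as further rows, we achieve $A^TA=\diag(\lambda_j)$.

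For this matrix, $\E\ip{(P-M)v_i}{v_j}^2=q_j/2$ for $j>i$. Let $\eta=(1-\lambda_i)^{2k}$ and $S=\sum_{j>i}w_j\varphi_j(2k)$, and note that $S\le\lambda_i$. We insert $T(X)\succeq(I-M)X(I-M)$, valid for $X\succeq0$, into \eqref{duh} and find
\begin{align*}
\ip{T^k(M)v_i}{v_i}&\ge\lambda_i\eta+\sum_{s=0}^{k-1}(1-\lambda_i)^{2(k-1-s)}\sum_{j>i}\frac{q_j}2\varphi_j(2k)\\
&\ge\lambda_i\eta+\frac{1-\eta}4S\ge\frac34\lambda_i\eta+\frac S4\ge\frac14\psi_i(2k).\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem \ref{higher}}

\begin{proof}
The quantity in question is $\ip{\Delta_k(M^\ell)r_0}{r_0}\ge0$, and $\alpha_\ell=\beta(M^\ell)$. Let $H$ and $L$ be as in \S\ref{pf1}, let $\Phi=\max_j\varphi_j(k)$, and let $\lambda_-=\|LM\|\le e\Phi$. We bound $\Delta_k(LM^\ell)$ and $\Delta_k(HM^\ell)$ separately. By \eqref{var}, \eqref{duh} and $M=I-T(I)$,
$$\Delta_k(LM^\ell)\preceq\lambda_-\alpha_\ell\sum_{s<k}T^s(M)\preceq e\alpha_\ell\Phi\,I.$$
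Now suppose $H\ne0$, let $Y=HM^\ell$, and let $\lambda_+$ be the smallest eigenvalue of $M$ exceeding $1/(k+1)$. We have $\|YM\|\le\tr(YM)=\E\tr(YP)\le\alpha_\ell$. If $\lambda_+>1/2$, it follows that $YM\preceq2\alpha_\ell M$, and \eqref{major} finishes the proof. So assume $\lambda_+\le1/2$.

We first claim that, for every diagonal $Z\succeq0$ and every $s\ge0$,
\begin{equation}\label{window}
\Delta_s(Z)\preceq3\beta(Z)\min\Big(\frac4{s+1},12M\Big).
\end{equation}
Let $u_j(\theta)=r_j(\theta)-(I-\theta M)^jr_0$, so that $\ip{\Delta_s(Z)r_0}{r_0}=\E\ip{ZMu_s(1)}{u_s(1)}$. For $\theta=\zeta$ we have $u_0=0$ and $u_{j+1}=(I-\zeta M)u_j-\zeta(P_{j+1}-M)r_j$. The last term has conditional mean zero, so \eqref{var} gives
$$\E\ip{Zu_{j+1}}{u_{j+1}}\le\E\ip{Zu_j}{u_j}-\tfrac34\E\ip{ZMu_j}{u_j}+\tfrac94\beta(Z)\E\ip{Mr_j}{r_j}.$$
Hence $\sum_{j\le s}\E\ip{ZMu_j}{u_j}\le3\beta(Z)\sum_{j\le s}\E\ip{Mr_j}{r_j}$. Lemma \ref{avg} for $P\oplus M$ and \eqref{energy} now prove \eqref{window}.

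Let $q=1-\lambda_+$. Then $T(H)\preceq H-2HM+M\preceq qH+\lambda_-I$, and by iteration $\|T^j(H)\|\le q^j+\lambda_-/\lambda_+$. As $\min(M,\lambda_+)=LM+\lambda_+H$, this shows
\begin{equation}\label{plateau}
\|T^j(\min(M,\lambda_+))\|\le2\lambda_-+\lambda_+q^j.
\end{equation}
Since $N=\lfloor1/\lambda_+\rfloor\le k$, there are integers $0=t_0<t_1<\dots<t_d=k$ whose gaps lie in $[N,2N)$. By telescoping,
$$\Delta_k(Y)=\sum_{l=1}^dT^{k-t_l}\Delta_{t_l-t_{l-1}}\big(Y(I-M)^{2t_{l-1}}\big).$$
We have $\beta(Y(I-M)^{2t})\le\alpha_\ell q^{2t}$ and $1/(N+1)<\lambda_+$. Thus \eqref{window} and \eqref{plateau} give
$$\|\Delta_k(Y)\|\le36\alpha_\ell\sum_{l=1}^dq^{2t_{l-1}}\big(2\lambda_-+\lambda_+q^{k-t_l}\big)\le36\alpha_\ell\big(2\lambda_-+16\lambda_+q^k\big)\sum_{l=1}^dq^{t_{l-1}},$$
where we used $q^{-2N}\le16$. Finally, $q^{t_{l-1}}\le e^{-(l-1)/2}$, $\lambda_-\le e\Phi$ and $\lambda_+q^k\le\Phi$, so the right side is at most a universal multiple of $\alpha_\ell\Phi$.
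\end{proof}

\end{document}
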